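# Gaps in equitable coloring: a polyhedral min–max theorem and a Frobenius theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set $\mathscr A(G)$ of values $k$ for which an $n$-vertex graph $G$ has no equitable $k$-coloring. We introduce one family of valid inequalities and prove that the resulting linear relaxation determines the equitable chromatic threshold $1+\max\mathscr A(G)$ within a factor $O(\log n)$, for every graph whose threshold is at most $n\exp(-\log^{3/4}n)$. This factor is best possible, and without the new inequalities the gap can be linear in $n$. We also show that feasible numbers of colors can be added. For example, equitable colorings with $k$ and $k+1$ colors force one with any number of colors from $k(k-1)$ on, and this is sharp. Finally, $\mathscr A(G)$ is an initial interval for all chordal graphs and for all but finitely many planar graphs.

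## 1. Introduction and preliminary results

The *Equitable Coloring Problem*, due to Meyer [18], asks for a partition of a graph into few stable sets whose sizes differ by at most one. Let $G=(V,E)$, $n=|V|\ge2$ and $1\le k\le n$. Such a partition with $k$ classes is a *$k$-eqcol*. Each class has $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ vertices.

Feasibility is not monotone in $k$: for odd $m$, the graph $K_{m,m}$ has a 2-eqcol but no $m$-eqcol. Méndez-Díaz, Nasini and Severín [16, 17] write $\mathscr A(G)$ for the set of infeasible values and show that it governs their polytope $\mathcal{ECP}$. Apart from trivial cases, $\dim\mathcal{ECP}=n^2-|\mathscr A(G)|-2$, and a block inequality for color $j$ defines a facet exactly when $j-1\notin\mathscr A(G)$.

The least feasible $k$ is the *equitable chromatic number* $\chi_{eq}(G)$. The least $k$ from which all values are feasible is the *equitable chromatic threshold* $\chi^*_{eq}(G)$. The graph is *monotone* if the two agree. Trees [3], claw-free graphs [21], interval graphs [4] and well-covered block graphs [5] are monotone, and the threshold of complete multipartite graphs is known [22]. General upper bounds on the threshold use the maximum degree [7, 9, 13, 23], and they can be far above its true value. We know of no approximate characterization of the threshold for arbitrary graphs. Nor do we know of an earlier general way to pass from feasible values to new ones, other than splitting classes.

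For ordinary coloring, the linear relaxation over stable sets is accurate within a factor $1+\log n$ [10]. Our main result, Theorem 3, is the counterpart for the equitable threshold. It says that, up to a logarithmic factor, there are only two obstructions: a shortage of large stable sets, and a cut that few stable sets cross. Theorem 7 then gives exact additive rules for the complement of $\mathscr A(G)$.

Logarithms are natural, and $\|z\|$ is the distance from $z$ to the nearest integer. We obtain colorings from the following standard lemma.

**Lemma 1.** *Let $S_1,\dots,S_\ell$ be stable sets, not necessarily distinct. Each of the following conditions implies that $G$ has an $\ell$-eqcol.*

*(i) There are numbers $x_{vj}\ge0$, vanishing unless $v\in S_j$, with $\sum_jx_{vj}=1$ for all $v$ and $\sum_vx_{vj}=n/\ell$ for all $j$.*

*(ii) For every $J\subseteq\{1,\dots,\ell\}$, the number $u=|\bigcup_{j\in J}S_j|$ satisfies*
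$$u\ge|J|\lfloor n/\ell\rfloor\qquad\text{and}\qquad n-u\le(\ell-|J|)\lceil n/\ell\rceil .$$

*Proof.* In (i), allow the column sums to range over $[\lfloor n/\ell\rfloor,\lceil n/\ell\rceil]$. This gives a nonempty transportation polytope with integral vertices.

In (ii), give each $S_j$ a total of $\lceil n/\ell\rceil$ slots for its vertices. By Hall's theorem, one matching fills the first $\lfloor n/\ell\rfloor$ slots of every set, and another matches all of $V$. By the Mendelsohn–Dulmage theorem, one matching does both. ∎

We also use three published results.

**(T1) Orientations** [12], improving [20]. Let $q\ge3$ and let $H$ be a loopless $(3q-2)$-edge-connected multigraph. If $\beta:V(H)\to\mathbb Z_q$ has sum $|E(H)|$ modulo $q$, then $H$ has an orientation whose out-degrees are congruent to $\beta$.

**(T2) Counting cuts** [8]. If every cut of a weighted graph on $m$ nodes has weight at least $\lambda>0$, then for each integer $j\ge1$ at most $m^{2j}$ cuts have weight at most $j\lambda$.

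**(T3) Equidistribution** [14, a special case of Proposition 1.12(ii)]. Fix a smooth 1-periodic function $\phi$. Uniformly for $0\le x\le\exp(\log^{1.4}R)$,
$$\sum_{\substack{R\le t\le2R\\ t\text{ prime}}}\phi(x/t)=\int_R^{2R}\phi(x/t)\,\frac{dt}{\log t}+O\Big(\frac R{\log^2R}\Big).$$

## 2. The polytopes $P_k$ and $P_k^+$

We use one variable per stable set, as in [15]. Let $\mathcal S_k$ be the family of stable sets of size $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. The polytope $P_k$ consists of the nonnegative vectors $(y_S)_{S\in\mathcal S_k}$ such that
$$\begin{aligned}
\sum_{S\ni v}y_S&=1\quad\forall\,v\in V&&\text{(each vertex is covered once),}\\
\sum_Sy_S&=k&&\text{($k$ classes are used).}
\end{aligned}$$
Its integer points are the $k$-eqcols. It enforces every inequality that holds for a single stable set of admissible size, including the clique and rank inequalities.

Consider any partition of $V$ into $k$ parts whose sizes differ by at most one. Let $d_k(x)$ be the distance from $x$ to the nearest size of a union of parts. This number depends only on $n$, $k$ and $x$. For a vector $y$ and a set $X\subseteq V$, put
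$$F_y(X)=\sum_Sy_S\min\{|S\cap X|,\,|S\setminus X|\}.$$

**Proposition 2.** *For every $X\subseteq V$, the* $X$-splitting inequality
$$F_y(X)\ge d_k(|X|)$$
*is valid for all $k$-eqcols.*

*Proof.* Let $Y$ be the union of the classes that have more than half of their vertices in $X$. Then $F_y(X)=|X\triangle Y|\ge\big||X|-|Y|\big|\ge d_k(|X|)$. ∎

When $k$ divides $n$, these are group cuts in the sense of Gomory [6]. Let $P_k^+$ be the set of points of $P_k$ that satisfy all splitting inequalities. Define
$$\tau(G)=\min\{k:\ P_\ell^+\ne\varnothing\text{ for all }k\le\ell\le n\}.$$

**Theorem 3.** *There is an absolute constant $C$ with the following property. If $k\le n\exp(-\log^{3/4}n)$ and $P^+_\ell\neq\varnothing$ for all $k\le\ell\le\min\{3k,n\}$, then $G$ has an $\ell$-eqcol whenever $Ck\log n\le\ell\le n$. In particular, if $\tau(G)\le n\exp(-\log^{3/4}n)$, then*
$$\tau(G)\le\chi^*_{eq}(G)\le C\,\tau(G)\log n .$$

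For larger $\tau(G)$, the ratio $\chi^*_{eq}/\tau$ is trivially at most $\exp(\log^{3/4}n)$. It is therefore $n^{o(1)}$ for all graphs.

The proof first averages fractional solutions for different numbers of colors and then rounds the average. Let $s$ be a positive integer and $0<\gamma\le1$. A nonnegative vector $y$ indexed by stable sets is *$(s,\gamma)$-linked* if:

- $\sum_{S\ni v}y_S=1$ for every $v\in V$;
- $2s\le|S|\le24s$ whenever $y_S>0$;
- $F_y(X)\ge\gamma s$ whenever $s\le|X|\le n-s$.

**Proposition 4.** *Assume the hypotheses of Theorem 3, with $n$ sufficiently large, and let $s=\lfloor n/(12k)\rfloor$. Then there is an $(s,10^{-3})$-linked vector supported on sets of size at least $3s$.*

*Proof.* We first show that, for integers $1\le t\le n$ and $0\le x\le n$,
$$\max\{d_{\lfloor n/t\rfloor}(x),\,d_{\lceil n/t\rceil}(x)\}\ \ge\ t\min\{\|x/t\|,\,\|(n-x)/t\|\}.\tag{1}$$
Write $n=\ell t+r$ with $0\le r<t$. If $r=0$, then $d_\ell(x)=t\|x/t\|$. Suppose that $r>0$.

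With $\ell$ parts, every part has size at least $t$, so a union of $j$ parts has size in $[jt,\,jt+r]$. With $\ell+1$ parts, every part has size at most $t$, so a union of $j$ parts has size in $[(j-1)t+r,\,jt]$. These two systems of intervals, extended to all integers $j$, tile the line with endpoints $t\mathbb Z\cup(n+t\mathbb Z)$. The point $x$ lies in one system, and its distance to the other is its distance to the endpoints. This proves (1).

Put $R=6s$ and $\eta=10^{-3}$, and let $\mathcal T$ be the set of primes in $[R,2R]$. We claim that for each $x\in[s,n]$, at most a third of the $t\in\mathcal T$ satisfy $\|x/t\|\le\eta$.

The bound on $k$ gives $n\le\exp(\log^{1.4}R)$ for large $n$. Apply (T3) with a function $0\le\phi\le1$ that equals 1 where $\|z\|\le\eta$ and vanishes where $\|z\|\ge2\eta$. The substitution $z=x/t$ maps $[R,2R]$ onto $[Z,2Z]$, where $Z=x/(2R)\ge1/12$, and $|dt|\le(2R/Z)\,|dz|$. The points of $[Z,2Z]$ with $\|z\|\le2\eta$ have measure at most $4\eta(Z+2)\le100\eta Z$. Hence
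$$\int_R^{2R}\phi(x/t)\,dt\le200\eta R=R/5 .$$
Since $|\mathcal T|\sim R/\log R$, the claim follows.

For $t\in\mathcal T$, both $\lfloor n/t\rfloor$ and $\lceil n/t\rceil$ lie in $[k,3k]$. The corresponding class sizes lie between $\lfloor t/2\rfloor\ge3s$ and $2t\le24s$. Choose a point in each of $P^+_{\lfloor n/t\rfloor}$ and $P^+_{\lceil n/t\rceil}$, and let $y$ be the average of these $2|\mathcal T|$ points.

Suppose that $s\le|X|\le n-s$, and apply the claim to $|X|$ and to $n-|X|$. For at least a third of the $t\in\mathcal T$, the right-hand side of (1) at $x=|X|$ is at least $6s\eta$. The splitting inequalities now give $F_y(X)\ge\frac12\cdot\frac13\cdot6s\eta=\eta s$. ∎

**Proposition 5.** *If $G$ has an $(s,\gamma)$-linked vector, then $\chi^*_{eq}(G)=O\big(\gamma^{-2}(n/s)\log n\big)$, with an absolute implied constant.*

*Proof.* Let $y$ be the vector. We build a highly edge-connected multigraph whose nodes are stable sets, and then orient it.

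Put $L=\lceil700\gamma^{-1}\log n\rceil$. A *sample* is a random multiset in which the multiplicities of the sets $S$ are independent Poisson variables with means $Ly_S$. The number of its members containing a given vertex is Poisson with mean $L$. So, with probability at least $1-n(e^{-L}+e^{-L/3})>1/2$, all these numbers lie in $[1,2L]$. Call such a sample *regular*.

*Step 1: homes and blocks.* Let $W_1,\dots,W_m$ be a maximal family of pairwise disjoint stable sets of size $s$, and let $W$ be their union. By maximality, every stable set has fewer than $s$ vertices outside $W$. Thus
$$|S\cap W|>s>|S\setminus W|\qquad\text{whenever }y_S>0.\tag{2}$$

Fix a regular sample $\mathcal F_1$. The *home* $h(v)$ of a vertex $v\in W_i$ is $W_i$. The home of a vertex $v\notin W$ is a chosen member of $\mathcal F_1$ containing $v$. By (2), for each $S\in\mathcal F_1$ we can fix an injection $\pi_S:S\setminus W\to S\cap W$. Define the *blocks*
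$$B_i=W_i\cup\{u\notin W:\ \pi_{h(u)}(u)\in W_i\}.$$
They partition $V$ and each has at least $s$ vertices. They need not be stable.

*Step 2: a second sample.* We claim that some regular sample $\mathcal F_2$ satisfies
$$\sum_{S\in\mathcal F_2}\min\{|S\cap Y|,|S\setminus Y|\}\ge L\gamma s/4\tag{3}$$
for every union of blocks $Y\ne\varnothing,V$.

Put $g_S(Y)=|S\cap Y|\,|S\setminus Y|/|S|$. This lies between half of $\min\{|S\cap Y|,|S\setminus Y|\}$ and that minimum itself, and it is at most $6s$ when $y_S>0$. The function $f(Y)=\sum_Sy_Sg_S(Y)$ is the cut function of a weighted graph on the blocks, with edge weights $\sum_Sy_S|S\cap B_i||S\cap B_{i'}|/|S|$. Since $y$ is linked, all its cuts have weight at least $\lambda=\gamma s/2$.

The sum of $g_S(Y)$ over a sample has mean $Lf(Y)$. By the Chernoff bound, it is below half its mean with probability at most $\exp(-Lf(Y)/(48s))$. If $j\lambda\le f(Y)<(j+1)\lambda$, this probability is at most $n^{-7j}$. By (T2), there are at most $n^{2j+2}$ such cuts. As $\sum_{j\ge1}n^{2-5j}<1/2$, the claim follows.

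*Step 3: the multigraph.* The nodes of $H$ are $W_1,\dots,W_m$ and the members of $\mathcal F_1$ and $\mathcal F_2$, with repeated sets treated as different nodes. For each vertex $v$ and each node $S\ne h(v)$ containing $v$, put an edge *labelled* $v$ between $h(v)$ and $S$. Each vertex labels at most $D=4L$ edges.

We show that every cut of $H$ has at least $\gamma s/12$ edges. Let $\mathcal N$ be a nonempty proper set of nodes, and let $c$ edges leave it.

If all the $W_i$ are on one side, some sampled set $S$ is on the other. The edges at $S$ labelled by vertices of $S\cap W$ all cross the cut, so $c>s$ by (2).

Otherwise, put
$$X=\{v:h(v)\in\mathcal N\},\qquad Y=\bigcup_{W_i\in\mathcal N}B_i,$$
so that $Y\ne\varnothing,V$. Let $u\in X\triangle Y$. Then $u\notin W$. Write $S=h(u)$ and $w=\pi_S(u)\in W_i$. The nodes $S$ and $W_i$ are on opposite sides, so the edge labelled $w$ between them crosses the cut. Distinct vertices $u$ give distinct edges, because $\pi_S$ is injective. Hence $|X\triangle Y|\le c$.

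No member $S$ of $\mathcal F_2$ is a home. So $S$ is incident with either $|S\cap X|$ or $|S\setminus X|$ crossing edges, and no edge joins two members of $\mathcal F_2$. By (3) and regularity,
$$c\ \ge\ \sum_{S\in\mathcal F_2}\min\{|S\cap X|,|S\setminus X|\}\ \ge\ \frac{L\gamma s}4-2L\,|X\triangle Y|\ \ge\ \frac{L\gamma s}4-2Lc .$$
This gives $c\ge\gamma s/12$.

*Step 4: orientation.* Let $36Dn/(\gamma s)\le\ell\le n$ and put $q=Dn$. Replace each edge of $H$ by $\ell$ parallel copies with the same label. The result is $3q$-edge-connected. Add loops labelled $v$ at $h(v)$ until each vertex $v$ labels exactly $D\ell$ edges. There are now $q\ell$ edges in total.

Apply (T1) to the edges that are not loops, with $\beta(S)$ equal to minus the number of loops at $S$. Counting each loop once, every node $S$ receives out-degree $z_Sq$ for some integer $z_S\ge0$, and $\sum_Sz_S=\ell$.

List each node $S$ exactly $z_S$ times. For every copy $j$ of $S$, set
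$$x_{vj}=\frac{\text{number of edges labelled $v$ directed out of $S$}}{D\ell z_S}.$$
Both ends of an edge labelled $v$ contain $v$. Moreover $\sum_jx_{vj}=1$ and $\sum_vx_{vj}=q/(D\ell)=n/\ell$. Lemma 1(i) gives an $\ell$-eqcol. ∎

*Proof of Theorem 3.* Bounded values of $n$ are covered by enlarging $C$. For large $n$, apply Propositions 4 and 5, noting that $n/s\le24k$. The lower bound on $\chi^*_{eq}$ follows from Proposition 2. ∎

The proof also shows that the threshold is stable under deleting vertices.

**Corollary 6.** *Let $k=\chi^*_{eq}(G)\le n\exp(-\log^{3/4}n)$. If $U\subseteq V$ and $|U|\le n/(48000k)$, then $\chi^*_{eq}(G-U)=O(k\log n)$.*

*Proof.* We may assume that $n$ is large. Take $s$ and $y$ from Proposition 4, so that $|U|\le s/2000$, and delete $U$ from every set. All sizes remain at least $2s$, and $F_y(X)$ drops by at most $\sum_Sy_S|S\cap U|=|U|$. The new vector is $(s,1/2000)$-linked in $G-U$, so Proposition 5 applies. ∎

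## 3. The structure of $\mathscr A(G)$

Integral solutions can be combined with no loss at all. Write $\langle a,b\rangle=\{pa+qb:p,q\in\mathbb Z_{\ge0}\}$.

**Theorem 7.** *Suppose that $G$ has an $a$-eqcol and a $b$-eqcol, where $2\le a<b$. Then $G$ has an $\ell$-eqcol for every $\ell\in\langle a,b\rangle$ with $1\le\ell\le n$, provided that one of the following holds:*

*(i) $b=a+1$;*

*(ii) $\gcd(a,b)=1$ and $n\ge2ab^3$.*

*In both cases $\chi^*_{eq}(G)\le(a-1)(b-1)$.*

*Proof.* Call the classes of the two colorings *rows* and *columns*, respectively. Let $\ell=pa+qb$. If $p$ or $q$ is zero, split every class of one coloring evenly. So assume that $p,q\ge1$.

List every row $p$ times and every column $q$ times. We check Lemma 1(ii). It suffices to consider sets $J$ consisting of all copies of $i$ rows and $j$ columns, so that $|J|=pi+qj$. Let $u$ be the size of their union.

(i) Put $t=\lfloor n/\ell\rfloor$, $T=\lceil n/\ell\rceil$ and $m=p+q$. Then $\ell=ma+q=mb-p$. Every row has at least $mt$ vertices, and every column has at most $mT$.

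We first show that $u\ge|J|t$. If $i\ge j$, the rows give $u\ge imt\ge|J|t$. If $i<j$, then $|J|\le mj-p$. Column sizes differ by at most one, so they are either all at least $mt$ or all at most $mt$. In the first case $u\ge jmt$. In the second,
$$u\ge n-(b-j)mt\ge(\ell-mb+mj)\,t=(mj-p)\,t.$$

Next we show that $n-u\le(\ell-|J|)T$. The uncovered vertices lie in the other $i'=a-i$ rows and also in the other $j'=b-j$ columns, and $\ell-|J|=pi'+qj'$. If $i'\ge j'$, the columns give $n-u\le j'mT\le(\ell-|J|)T$. If $i'<j'$, then $\ell-|J|\ge mi'+q$. Row sizes are either all at most $mT$ or all at least $mT$. In the first case $n-u\le i'mT$. In the second,
$$n-u\le n-(a-i')mT\le(\ell-ma+mi')\,T=(mi'+q)\,T.$$

(ii) We may choose $p$ and $q$ so that $pa/\ell$ and $qb/\ell$ are both at least $1/(2b)$. This is automatic if $\ell\le2ab$. If $\ell>2ab$, changing $pa$ by a multiple of $ab$ places it in $[\ell/4,3\ell/4]$.

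It suffices to prove that $u\ge|J|n/\ell$. If $i/a=j/b$, coprimality makes $J$ empty or the whole list. Otherwise these two fractions differ by at least $1/(ab)$, and $|J|/\ell$ is their average with weights $pa/\ell$ and $qb/\ell$. Every class is within one of its average size, so
$$u\ \ge\ n\max\Big\{\frac ia,\frac jb\Big\}-b\ \ge\ \frac{|J|n}{\ell}+\frac n{2ab^2}-b\ \ge\ \frac{|J|n}\ell .$$

Finally, $\langle a,b\rangle$ contains every integer from $(a-1)(b-1)$ on. ∎

Some condition on $n$ is needed in (ii): the graph $K_{9,9}$ has a 2-eqcol and a 7-eqcol but no 9-eqcol.

By (i), if all of $a,a+1,\dots,b$ are feasible, then so is every $\ell\le n$ lying in an interval $[ja,jb]$ with $j\geq1$. In particular, **if $k,\dots,2k-1$ are feasible and $k\ge2$, then so is every larger value up to $n$.** For example, a graph with a 2-eqcol and a 3-eqcol is equitably colorable with any larger number of colors.

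The next result shows that these hypotheses force no further value.

**Proposition 8.** *For all rationals $0<\alpha<\beta<1$, there are arbitrarily large graphs with*
$$\mathscr A(G)=\{\ell\ge1:\ [\alpha\ell,\beta\ell]\text{ contains no integer}\}.$$
*In particular, the feasible set can be exactly $\langle a,b\rangle\cap[1,n]$ for coprime $2\le a<b$. It can also be exactly the set of integers in $\bigcup_{j\ge1}[ja,jb]\cap[1,n]$, for any $2\le a<b$.*

*Proof.* Let $n$ be divisible by the denominators of $\alpha$ and $\beta$ and by all positive integers up to $1/(\beta-\alpha)$. On $\{1,\dots,n\}$, join each of the first $\alpha n$ vertices to each of the last $(1-\beta)n$ vertices.

Suppose that $[\alpha\ell,\beta\ell]$ contains an integer $h$. Cut the vertex list at the positions $\lfloor in/\ell\rfloor$. The $h$th cut lies in $[\alpha n,\beta n]$, so we obtain an $\ell$-eqcol.

If there is no such integer, then $\ell<1/(\beta-\alpha)$, so $\ell$ divides $n$. In an $\ell$-eqcol, the number $h$ of classes meeting the first side would satisfy $h\ge\alpha\ell$ and $\ell-h\ge(1-\beta)\ell$. This is a contradiction.

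For the intervals, take $\alpha=1/b$ and $\beta=1/a$. For coprime $a,b$, take $\alpha=i/a$ and $\beta=j/b$, where $0<i<a$, $0<j<b$ and $ja-ib=1$. If $\alpha\le h/\ell\le\beta$, then $\ell=(j\ell-hb)a+(ha-i\ell)b\in\langle a,b\rangle$. Conversely, for $\ell=pa+qb$ take $h=pi+qj$. ∎

The sets in Proposition 8 are the gap sets of the *proportionally modular* numerical semigroups of [19].

We now turn to classes in which $\mathscr A(G)$ is an initial interval. Let $C_1,\dots,C_k$ be a $k$-eqcol with $k<n$, listed by nonincreasing size. Let $u_1\ge\dots\ge u_{k+1}$ be the class sizes required for $k+1$ colors. The numbers
$$a_i=|C_i|-u_i=\Big\lceil\frac{n-i+1}k\Big\rceil-\Big\lceil\frac{n-i+1}{k+1}\Big\rceil$$
are nonnegative and sum to $u_{k+1}$. So a stable set with $a_i$ vertices in each $C_i$ yields a $(k+1)$-eqcol. For chordal graphs, such a set can be obtained from the rainbow theorem of Aharoni, Briggs, Kim and Kim [1]. We include the short greedy argument.

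**Proposition 9.** *If $G-Q$ is chordal for some clique $Q$, possibly empty, then $G$ is monotone. In particular, chordal graphs and circular-arc graphs are monotone.*

*Proof.* Put $t=u_{k+1}$ and delete $Q$. Call $C_i$ *active* while fewer than $a_i$ of its vertices have been picked. Initially, every active class has at least $u_i+a_i-1\ge t$ vertices.

In the graph induced by the remaining vertices of active classes, pick a simplicial vertex and delete its closed neighborhood. This neighborhood is a clique, so each class loses at most one vertex. Hence $t$ picks can be made, and they form the required stable set.

For a circular-arc graph, let $Q$ consist of the arcs through one point. ∎

**Proposition 10.** *A minor-closed class has only finitely many non-monotone members if and only if it omits $K_{3,r}$ for some $r$. In particular, all sufficiently large graphs on a fixed surface are monotone.*

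*Proof.* If $r\equiv3\pmod6$, then $K_{3,r}$ has an $(n/3)$-eqcol but no $(n/2)$-eqcol. This proves necessity.

Now suppose that the class omits $K_{3,r}$. Its members are $d$-degenerate for some fixed $d\ge2$. Let $G$ be a sufficiently large member with a $k$-eqcol, and put $k_0=1000d$. If $n/2\le k<n$, we split a class of size two. So assume that $k<n/2$, which gives $u_k\ge2$.

*Case $k\le k_0$.* By repeated use of the separator theorem [2], we can delete at most $n/(4k_0^2)$ vertices and leave components of bounded size. In each component, independently choose a uniformly random index $i$ and keep only the vertices of $C_i$. The result is a stable set.

The number of vertices kept from $C_i$ has variance $O(n)$ and mean at least $n/k^2-n/(4k^3)-1$. The mean exceeds $a_i\le n/(k(k+1))+2$ by $\Omega(n)$. By Chebyshev's inequality, some outcome contains at least $a_i$ vertices of every $C_i$.

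*Case $k>k_0$.* Call a vertex a *hub* if its degree exceeds $n/30$. There are at most $60d$ hubs. At most two vertices have degree at least $3n/4$, since three such vertices would have $n/4\ge r$ common neighbors. For each $C_i$ containing one of these, form a new class by trimming $C_i$ to size $u_i$ while keeping them.

Cover the other hubs one at a time, each with a new class of a still unused size $u_j\le2n/k$. This is possible for the following reason. At most $60d\cdot2n/k<0.12n$ vertices are ever covered, so the hub has at least $n/8$ uncovered non-neighbors. These contain a stable set of size at least $n/(8(d+1))\ge u_j$.

The remaining graph has $n'\ge n/2$ vertices and maximum degree at most $n'/15$, and at least $16d$ colors are left. Kostochka, Nakprasit and Pemmaraju [9] proved that a $d$-degenerate graph with these properties has an equitable coloring with that number of colors. Its class sizes are exactly the unused $u_j$. ∎

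For the monotone graphs of Propositions 9 and 10, outside the trivial cases excluded in [16], it follows that $\dim\mathcal{ECP}=n^2-\chi_{eq}(G)-1$. For these graphs, Theorem 3 approximates $\chi_{eq}$ itself.

## 4. Performance of the valid inequalities

Two families of graphs show that the splitting inequalities cannot be dropped and that Theorem 3 is sharp. Define $\tau_0$ in the same way as $\tau$, with $P_\ell$ in place of $P_\ell^+$. Let $G_r$ be the Kneser graph on the $N=\binom{3r}r$ subsets of size $r$ of a $3r$-set, padded with isolated vertices to order $n=N^3$.

**Proposition 11.** *For odd $m\ge3$ and large $r$, the following values hold.*

| Graph | $\tau_0$ | $\tau$ | $\chi^*_{eq}$ |
|---|---|---|---|
| $K_{m,m}$ | $2$ | $n/2+1$ | $n/2+1$ |
| $G_r$ | $\le3$ | $\le3$ | $\Omega(\log n)$ |

*Proof.* For $K_{m,m}$ and $\ell\ge2$, replace each required class size by the uniform distribution on stable sets of that size. By vertex-transitivity, the sum of these distributions lies in $P_\ell$. For $\ell=m$, the splitting inequality of one side reads $0\ge1$. All $\ell>m$ are feasible by [7].

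For $G_r$, Lovász's theorem [11] gives $\chi^*_{eq}\ge r+2=\Omega(\log n)$. If $\ell\ge N$, there is an $\ell$-eqcol with the Kneser vertices in distinct classes. For $3\le\ell<N$, generate a random stable set $S$ as follows:

- choose a uniformly random point of the $3r$-set, and keep each $r$-set containing it with probability $3/\ell$;
- choose one of the $\ell$ required class sizes uniformly at random, and fill $S$ up to that size with uniformly random isolated vertices.

Every vertex belongs to $S$ with probability $1/\ell$. So $\ell$ times the distribution of $S$ is a point $y\in P_\ell$.

Put $t=\lfloor n/\ell\rfloor\ge N^2$. By symmetry, it suffices to check the splitting inequalities with $|X|\le n/2$. If $|X|\le t/2$, then $F_y(X)=|X|\ge d_\ell(|X|)$. Otherwise
$$d_\ell(|X|)\le\min\{|X|-1,\ (t+1)/2\}.$$
By Hoeffding's inequality for sampling without replacement, $|S\cap X|/|S|$ is within $1/20$ of $|X|/n$ with probability at least $1-n^{-2}$. If $|X|\le n/4$, this gives $F_y(X)\ge|X|-\ell(t+1)n^{-2}\ge|X|-1$. If $|X|>n/4$, it gives $F_y(X)\ge(1-n^{-2})\ell t/5\ge(t+1)/2$. Thus $y\in P_\ell^+$. ∎

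Theorem 3 is a structural result. The relaxation has exponential size, the constant $C$ is large, and we make no claim about running times. We leave open whether the restriction on $k$, which comes only from (T3), can be removed, and whether every planar graph is monotone.
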